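# Which Sensing Schedules Let a Filter–Regression Loop Recover a Weakly Coupled Oscillator Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Koopman-GKFA estimator of Peng, Zhu, Shen and Zhu couples a state filter to a regression for the edge weights of a network. We ask whether the order in which the nodes are measured affects the graph that this loop returns. We answer the question for nonresonant phase oscillators with a static topology, weak coupling of size $\varepsilon$, Gaussian noise of the same order, periodic sensing and no forgetting.

The schedule of each node defines a cosine series, its *symbol*. An edge is governed by an average of the symbol over the harmonics of the frequency difference of its endpoints. If this value is positive, the loop almost surely finds the true weight, up to ridge shrinkage and $O(\varepsilon)$. If it is negative and outweighs the ridge term, an absent edge is assigned nearly the largest admissible weight. The latter has probability tending to one as $\varepsilon\to0$ when the filter starts within $O(\varepsilon)$ of the true phases.

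Call a schedule *safe* if its symbols are nonnegative. Round robin with period $m\ge3$ is unsafe for every constant gain and for the Kalman gain. For the Kalman gain with a fixed ratio of measurement to process variance, the smallest possible longest gap of a safe schedule with mean gap $m$ is $2m-\Theta(\sqrt m)$. A back-and-forth scan with a rotating starting node has the load of round robin and longest gap $2m-1$, and it is safe for this gain when $m$ is large.

## I. Introduction

Oscillator networks are seldom watched all at once. Generators in a grid and clocks in a communication network often report over a shared channel, so only a few nodes are measured at each step. The usual way to share the channel is round robin. When the coupling graph is unknown, it must be learned from the same intermittent data that are used to track the states.

Peng, Zhu, Shen and Zhu [1] treat this task as a feedback loop. A filter predicts with the current graph, and an elastic-net regression on one-step prediction errors updates the graph. For intermittent sensing they prove ultimate error bounds under a multi-step contraction condition and a small-gain inequality [1, Thm. VI.6]. They verify the contraction for weakly coupled Kuramoto networks with a constant gain [1, Cor. VI.7]. That verification uses only the longest gap between two measurements of a node, which round robin minimizes at a given sensing rate. These conditions are sufficient for bounded errors, but they do not determine where the estimate goes.

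The loop is related to pseudo-linear regression, whose convergence has long been tied to the positive realness of an error transfer function [2], [3]. Riedle and Kokotović [4] showed by averaging that what matters for slow adaptation is a signal-dependent form of this positivity. Filtering the regressors is a standard remedy; see, e.g., [5]. The closest precedent for our negative result is due to Sanchis and Albertos [6]. They found wrong attractors, and a local stability condition, for pseudo-linear identification of linear systems from regular but scarce outputs. Passivity has also been used to certify repetitive control for arbitrary sampling instants [7].

A separate literature treats the sampling pattern as a design variable. Evenly spaced sampling is optimal for $h_2$ state feedback [8]. Irregular sampling can remove aliasing [9] and break eigenvalue cycles in intermittent Kalman filtering [10]. We know of no work that characterizes the schedules under which a filter–regression loop recovers a network, or that determines how irregular they must be.

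Three difficulties stand in the way.

- **(D1) Accumulated errors.** An innovation contains weight errors from all steps since the last measurement, but the regression attributes it to the latest step. Norm bounds discard the sign of the resulting correlation.
- **(D2) Unstable equilibria.** Averaging leaves a persistent $O(\varepsilon)$ error. Instability of an averaged equilibrium therefore does not by itself show that the algorithm leaves it.
- **(D3) Unknown frequencies.** A schedule chosen in advance has to work across all frequency differences, and the Kalman gain itself changes with the schedule.

We address them for the weakly coupled, nonresonant oscillator networks specified in Section III.

- **Characterization.** Theorem IV.2 describes the long-run estimate of an edge through one explicit number. Nonnegative symbols suffice for graph recovery at almost all frequencies, and they are necessary for Kuramoto coupling (Corollary IV.4).
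- **Failure of round robin.** Every period $m\ge3$ has open frequency bands in which the loop with a small ridge weight creates false edges (Theorem IV.5). The state error remains small, the regressors remain excited and the data still determine the weights.
- **Optimal design.** With the Kalman gain, safety requires asymptotically twice the longest gap of round robin. An explicit scan attains this factor at the same load, and a second construction matches the order of the correction term (Theorems V.1–V.3).

Section II collects definitions, and Section III specifies the network and the loop. Section IV analyzes the loop, Section V designs schedules, and Section VI discusses the scope of the results. All proofs are in the appendices.

**Notation.** The imaginary unit is $\imath$, and $\|\cdot\|$ is the Euclidean or spectral norm. The mean of a periodic sequence $\phi$ is $\langle\phi\rangle$. Positive constants $c$, $C$, and those in $O(\cdot)$, may change from line to line. In the analysis of the loop they may depend on all fixed data, but not on $t$, $\varepsilon$ or the initial phases and weights.

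## II. Preliminaries

### A. Sensing Schedules

A *schedule* is a $T$-periodic array $s_{i,t}\in\{0,1\}$, where $s_{i,t}=1$ means that node $i$ is measured at time $t$. The *gaps* of a node are the differences between its consecutive measurement times. Throughout, every node has the same integer mean gap $m$, so $\langle s_i\rangle=1/m$.

In *round robin*, the nodes are split into $m$ groups that are measured in cyclic order. All gaps then equal $m$.

### B. Trigonometric Sums

For $\xi=e^{\imath\Omega}$, put
$$
D_\tau=\sum_{d=0}^{\tau-1}\xi^d,\qquad S_\tau=\frac{\sin(\tau\Omega/2)}{\sin(\Omega/2)},
$$
with $S_\tau$ extended by continuity. Then $|D_\tau|=|S_\tau|\le\tau$, and
$$
2\operatorname{Re}D_\tau=1+S_{2\tau-1}=1+S_\tau^2-S_{\tau-1}^2. \tag{1}
$$
We also use the Fejér–Jackson inequality [11]: for every $M\ge1$,
$$
\sum_{\tau=1}^{M}\frac{\sin\tau\Omega}{\tau}>0,\qquad 0<\Omega<\pi. \tag{2}
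$$

## III. Problem Formulation

### A. Weakly Coupled Oscillator Network

There are $p\ge2$ nodes with unwrapped phases and measurements
$$
\begin{aligned}
\theta_{i,t}&=\theta_{i,t-1}+\omega_i+\varepsilon\sum_{j\ne i}a_{ij}\,g(\theta_{j,t-1}-\theta_{i,t-1})+\varepsilon w_{i,t},\\
z_{i,t}&=\theta_{i,t}+\varepsilon v_{i,t}.
\end{aligned}\tag{3}
$$
The value $z_{i,t}$ is available only when $s_{i,t}=1$. The weights $a_{ij}\in[0,\bar a]$ are unknown and constant, while $\omega_i$, $\varepsilon$ and $g$ are known. Write $\Omega_{ij}=\omega_j-\omega_i$.

**Assumption 1 (Standing conditions).**

- (A1) *Coupling:* $g(\phi)=\sum_{\ell=1}^N\operatorname{Im}(g_\ell e^{\imath\ell\phi})$ with $\sum_\ell|g_\ell|^2=1$. Kuramoto coupling is $g=\sin$.
- (A2) *Noise:* all $w_{i,t}\sim\mathcal N(0,\sigma_w^2)$ and $v_{i,t}\sim\mathcal N(0,\sigma_v^2)$ are independent, with $\sigma_w>0$ and $\sigma_v\ge0$.
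- (A3) *Nonresonance:* for all $i$, all $j,j'\ne i$ and all $1\le\ell,\ell'\le N$, one has $T(\ell\Omega_{ij}\pm\ell'\Omega_{ij'})\notin2\pi\mathbb Z$, except for the minus sign with $(j,\ell)=(j',\ell')$.

Condition (A3) excludes a closed set of frequency vectors of Lebesgue measure zero.

### B. The Filter–Regression Loop

Let $\boldsymbol u_{i,t}$ have entries $u_{ij,t}=g(\hat\theta_{j,t-1}-\hat\theta_{i,t-1})$ for $j\ne i$. The filter is
$$
\hat\theta^-_{i,t}=\hat\theta_{i,t-1}+\omega_i+\varepsilon\,\boldsymbol u_{i,t}^\top\hat{\boldsymbol a}_{i,t-1},\qquad
\hat\theta_t=\hat\theta^-_t+\mathbf K_t(z_t-\hat\theta^-_t). \tag{4}
$$
We consider both gains that appear in [1].

- (G1) *Constant gain:* $\mathbf K_t=k\operatorname{diag}(s_{i,t})$ with $k\in(0,1]$.
- (G2) *Kalman gain with variance ratio $\varrho\ge0$:*
$$
\mathbf K_t=\mathbf P_t\mathbf C_t^\top(\mathbf C_t\mathbf P_t\mathbf C_t^\top+\varrho\mathbf I)^{-1}\mathbf C_t,\qquad
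\mathbf P_{t+1}=\mathbf J_t(\mathbf I-\mathbf K_t)\mathbf P_t\mathbf J_t^\top+\mathbf I.
$$

In (G2), $\mathbf C_t$ selects the measured nodes and $\mathbf J_t$ is the Jacobian of the prediction map at the current estimates. The covariance starts on the periodic diagonal solution of the recursion with $\mathbf J_t\equiv\mathbf I$. The ratio $\varrho$ is a tuning parameter and need not equal $\sigma_v^2/\sigma_w^2$.

With $y_{i,t}=(z_{i,t}-\hat\theta_{i,t-1}-\omega_i)/\varepsilon$, the topology step is
$$
\hat{\boldsymbol a}_{i,t}=\operatorname*{arg\,min}_{\boldsymbol b\in[0,\bar a]^{p-1}}\;
\frac mt\sum_{r=1}^ts_{i,r}\bigl(y_{i,r}-\boldsymbol u_{i,r}^\top\boldsymbol b\bigr)^2
+\frac\mu2\|\boldsymbol b\|^2+\frac{\lambda_0}{\sqrt t}\|\boldsymbol b\|_1, \tag{5}
$$
where $\mu>0$ and $\lambda_0\ge0$ are fixed. The initial phases $\theta_0,\hat\theta_0$ and the initial weights $\hat a_{ij,0}\in[0,\bar a]$ are deterministic.

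**Remark III.1 (Relation to Koopman-GKFA).** By [1, Prop. V.3], (4)–(5) with (G2) is Koopman-GKFA with exact state rows, no forgetting and an exact solver. Its objective has been multiplied by $2m/\varepsilon^2$. The nominal Kuramoto experiment of [1] has $\varepsilon=0.01$, $\sigma_w=1$ and $\sigma_v=2$, which motivates the noise scaling in (3).

**Lemma III.1 (Limiting gains).** *Under (G1) or (G2) there are deterministic $T$-periodic numbers $k_{i,t}\in[0,1]$, positive exactly when $s_{i,t}=1$, such that*
$$
\|\mathbf K_t-\operatorname{diag}(k_{i,t})\|\le C\varepsilon
$$
*for all $t$ and all small $\varepsilon$. They depend only on the schedule of node $i$ and on $k$ or $\varrho$.*

*Proof.* Deferred to Appendix A.

### C. Problem Statement

Fix the sensing rate $1/m$ and the gain rule. Which schedules make (4)–(5) recover the graph for almost every frequency vector, once $\mu$ and then $\varepsilon$ are small? Among these schedules, how short can the longest gap be?

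## IV. Theoretical Analysis

### A. The Symbol of a Schedule

**Definition IV.1 (Symbol and safety).** For node $i$, let
$$
H_i(\Omega)=\frac mT\sum_{t=1}^Ts_{i,t}\sum_{d\ge0}e^{\imath d\Omega}\prod_{l=1}^d(1-k_{i,t-l}). \tag{6}
$$
The *symbol* of node $i$ is $h_i=\operatorname{Re}H_i$. The schedule is *safe* for the given gain if $h_i(\Omega)\ge0$ for all $i$ and $\Omega$. The number attached to the pair $(i,j)$ is
$$
h_{ij}=\sum_{\ell=1}^N|g_\ell|^2\,h_i(\ell\Omega_{ij}). \tag{7}
$$

The product in (6) is the fraction of an error made $d$ steps earlier that is still present at time $t$. The factor $\cos d\Omega$ is the correlation of that error with the current regressor.

**Lemma IV.1 (Gap recursion).** *Index the measurements of node $i$ by $n$. Let $\tau_n$ be the gap before the $n$th measurement and $1-q_n$ the limiting gain at it. Then $H_i=\langle E\rangle$, where $E_n$ is the periodic solution of*
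$$
E_n=D_{\tau_n}+\xi^{\tau_n}q_{n-1}E_{n-1}. \tag{8}
$$
*Under (G2), $|q_nE_n|\le\varrho$ for all $n$ and $\Omega$. Consequently $|H_i-H_i^0|\le\varrho$, where $H_i^0$ is the mean of $D_{\tau_n}$ over $n$.*

*Proof.* Deferred to Appendix A.

### B. Limit of the Topology Estimate

**Theorem IV.2 (Long-run estimate of an edge).** *Let Assumption 1 hold, use (G1) or (G2), and let $i\ne j$ satisfy $h_{ij}\ne-\mu$. There are $C,\varepsilon_0>0$ for which the following holds when $0<\varepsilon\le\varepsilon_0$. Say that the estimate settles at $b$ if*
$$
\limsup_{t\to\infty}|\hat a_{ij,t}-b|\le C\varepsilon .
$$

*(i) (Recovery) If $h_{ij}>0$, then for all initial phases and weights the estimate almost surely settles at*
$$
\frac{h_{ij}}{h_{ij}+\mu}\,a_{ij}.
$$

*(ii) (Erasure) If $-\mu<h_{ij}\le0$, then for all initial phases and weights it almost surely settles at $0$.*

*(iii) (Saturation) Let $h_{ij}<-\mu$. Fix $\theta_0$ and $c_0$, and let $\|\hat\theta_0-\theta_0\|\le c_0\varepsilon$. The probability that the estimate settles at $0$ or at $\bar a$ tends to one as $\varepsilon\to0$. If $a_{ij}=0$, the probability that it settles at $\bar a$ tends to one.*

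*Proof.* Deferred to Appendices B and C.

Part (iii) applies even when the loop starts at the true state and the true graph. The next result shows that the failure is not caused by a lack of information. Define
$$
\eta_{i,t}=\frac{z_{i,t}-\hat\theta^-_{i,t}}{\varepsilon},\qquad
\chi^{j\ell}_{i,t}=e^{\imath\ell(\hat\theta_{j,t-1}-\hat\theta_{i,t-1})},\qquad
\mathbf G_{i,t}=\frac{2m}t\sum_{r=1}^ts_{i,r}\boldsymbol u_{i,r}\boldsymbol u_{i,r}^\top .
$$

**Proposition IV.3 (Tracking, excitation and identifiability).** *Under Assumption 1, with either gain and small $\varepsilon$, almost surely*
$$
\limsup_{t\to\infty}\frac1t\sum_{r=1}^t\|\theta_r-\hat\theta_r\|^2\le C\varepsilon^2,\qquad
\limsup_{t\to\infty}\|\mathbf G_{i,t}-\mathbf I\|\le C\varepsilon .
$$
*If $g_\ell H_i(\ell\Omega_{ij})\ne0$, the computable statistic*
$$
\tilde a_{ij,t}=\frac1t\sum_{r=1}^t\Bigl(\hat a_{ij,r-1}+\operatorname{Re}\frac{2m\,s_{i,r}\,\chi^{j\ell}_{i,r}\,\eta_{i,r}}{\imath\,\bar g_\ell\,H_i(\ell\Omega_{ij})}\Bigr) \tag{9}
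$$
*satisfies $\limsup_t|\tilde a_{ij,t}-a_{ij}|\le C\varepsilon$ almost surely, whatever the sign of $h_{ij}$.*

*Proof.* Deferred to Appendix B.

The statistic (9) is a form of regressor filtering applied outside the loop. The rest of the paper concerns the loop's own estimate (5).

### C. Edge-Support Recovery

Fix a threshold $\vartheta\in(0,\bar a)$ below all nonzero weights, and let $\hat{\mathcal E}_t=\{(i,j):\hat a_{ij,t}>\vartheta\}$.

**Corollary IV.4 (Safety is the recovery criterion).** *Assume (A1) and (A2), and use (G1) or (G2).*

*(i) Suppose the schedule is safe. For almost every $\omega$, every weight matrix, all sufficiently small $\mu$ and then all sufficiently small $\varepsilon$, the set $\hat{\mathcal E}_t$ is almost surely the true edge set for all large $t$.*

*(ii) Suppose it is unsafe and $g=\sin$. There are a pair $(i,j)$ and a nonempty open set of $\omega$ on which (A3) holds and $h_{ij}<0$. For such $\omega$, let $a_{ij}=0$ and $\mu<|h_{ij}|$, and initialize as in Theorem IV.2(iii). With probability tending to one as $\varepsilon\to0$, the false edge $(i,j)$ belongs to $\hat{\mathcal E}_t$ for all large $t$.*

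*Proof.* Deferred to Appendix C.

### D. Why Round Robin Is Insufficient

Under round robin, the limiting gain at the measurement times is a constant $k\in(0,1]$ for both (G1) and (G2).

**Theorem IV.5 (Unsafe bands of round robin).** *The symbol of round robin is*
$$
h(\Omega)=\frac{S_m\left[k\cos\frac{m\Omega}2\cos\frac\Omega2+(2-k)\sin\frac{m\Omega}2\sin\frac\Omega2\right]}{\left|1-(1-k)e^{\imath m\Omega}\right|^2}. \tag{10}
$$

*(i) For every $k\in(0,1]$, round robin is safe if and only if $m\le2$. For each integer $1\le l<m/2$, the symbol is negative on an interval with right endpoint $2\pi l/m$.*

*(ii) The symbol is positive when $m|\Omega|\le\pi$.*

*(iii) For $k=1$, the set in $(0,\pi)$ where $h<0$ is*
$$
\bigcup_{1\le l<m/2}\Bigl(\frac{(2l-1)\pi}{m-1},\ \frac{2l\pi}m\Bigr).
$$
*Its share of $(0,\pi)$ tends to $1/4$ as $m\to\infty$.*

*Proof.* Deferred to Appendix D.

The Kuramoto experiments of [1] have $|\Omega_{ij}|\le0.15$ and $m\le10$. They lie in the range of part (ii), so they do not probe the unsafe bands.

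**Example IV.1 (False edges between uncoupled oscillators).** Take $p=m=3$, $g=\sin$, $k=1$, $\mu\le0.1$ and $\omega=(0,\,1.8,\,0.5)$. Let all true weights be zero, and measure the nodes in the order $1,2,3,1,2,3,\dots$. Every combination in (A3) is a nonzero rational number, so (A3) holds. Moreover,
$$
h_{12}=h_{21}=1+\cos1.8+\cos3.6<-0.12 .
$$
Start the loop at the truth. With probability tending to one as $\varepsilon\to0$, both $\hat a_{12,t}$ and $\hat a_{21,t}$ settle at $\bar a$.

## V. Schedule Design

### A. A Lower Bound on the Longest Gap

For the Kalman gain and large $m$, a small perturbation of round robin cannot remove the unsafe bands.

**Theorem V.1 (Safety requires long gaps).** *If a schedule with mean gap $m$ is safe for (G2), then every node has a gap of length at least*
$$
2m-2\sqrt{2m(1+2\varrho)} . \tag{11}
$$

*Proof.* Deferred to Appendix E.

### B. The Rotating Scan

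**Definition V.1 (Rotating scan).** Split the nodes into $m\ge2$ groups, labelled modulo $m$. In the $b$th block of $2m$ steps, $b=0,1,\dots$, measure the groups in the order
$$
b+1,\ b+2,\ \dots,\ b+m,\ b+m,\ \dots,\ b+2,\ b+1 .
$$

Like round robin, the scan measures exactly one group per step. Its period is $2m^2$. For $m=3$ it reads
$$
1\,2\,3\,3\,2\,1\quad2\,3\,1\,1\,3\,2\quad3\,1\,2\,2\,1\,3 .
$$

**Theorem V.2 (Safety of the rotating scan).** *The rotating scan has mean gap $m$ and longest gap $2m-1$. Put $\Lambda=\sum_{\tau=1}^{2m-1}1/\tau$. Under (G2), for all $i$ and $\Omega$,*
$$
h_i(\Omega)\ge\frac12-\frac1{16m}-\min\Bigl\{\varrho,\ \frac{4\varrho\Lambda(1+\varrho\Lambda)}m\Bigr\}. \tag{12}
$$
*It is therefore safe for all $m\ge2$ if $\varrho\le7/16$, and for all sufficiently large $m$ if $\varrho$ is any fixed number.*

*Proof.* Deferred to Appendix E.

The gain (G1) with $k=1$ has the same symbol as (G2) with $\varrho=0$. Hence the scan removes the false edges of Example IV.1 without any additional measurement.

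### C. The Optimal Longest Gap

If only the mean gap is prescribed, and not the load at each step, the order of the correction in (11) is attained.

**Theorem V.3 (Optimal longest gap).** *Let $m\ge2$ and $\sqrt{2m}>1+\varrho$. The smallest longest gap $M^\star$ among the schedules with mean gap $m$ that are safe for (G2) satisfies*
$$
2m-2\sqrt{2m(1+2\varrho)}\ \le\ M^\star\ \le\ 2m-\sqrt{2m}+1+\varrho .
$$
*For every $m\ge2$ and $k\in(0,1]$, there is also a schedule with mean gap $m$ and longest gap at most $2m-\sqrt{2m}+1$ that is safe for (G1).*

*Proof.* Deferred to Appendix E.

## VI. Conclusion

For weakly coupled, nonresonant oscillators under periodic sensing, the order of the measurements can decide which graph the filter–regression loop returns. The criterion is the sign of an explicit cosine series, and round robin violates it for every period of three or more. With the Kalman gain, meeting the criterion at all frequencies asymptotically doubles the longest gap, and the rotating scan attains this factor.

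The constants in Theorem IV.2 depend on the network size, the schedule, the ridge weight and the distance from resonance. Strong coupling, forgetting, drifting topologies and the boundary case $h_{ij}=-\mu$ are not covered. For a present edge in part (iii), we do not determine which end of the box is selected. The lower bound (11) is not claimed for constant gains $k<1$. It is also not an information limit, as (9) shows.

## Appendix A. Proofs of Lemmas III.1 and IV.1

*Proof of Lemma III.1.* Only (G2) needs an argument. When $\mathbf J_t\equiv\mathbf I$, a diagonal covariance stays diagonal. Let $\mathsf p_n$ be the variance of a node just after its $n$th measurement. Then
$$
q_n=\frac{\varrho}{\tau_n+\mathsf p_{n-1}+\varrho},\qquad
\mathsf p_n=q_n(\tau_n+\mathsf p_{n-1}). \tag{13}
$$
The map $\mathsf p_{n-1}\mapsto\mathsf p_n$ sends $[0,\infty)$ into $[0,\varrho]$. Its derivative is $q_n^2$, and $q_n\le\varrho/(1+\varrho)<1$. There is therefore a unique periodic diagonal solution $\bar{\mathbf P}_t$. Let $k_{i,t}$ be its gains. At measurement times they are at least $1/(1+\varrho)$.

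Let $\mathcal U_t(\mathbf P)$ be the measurement update of a covariance $\mathbf P$. It is the minimum over $\mathbf L$, in the Loewner order, of
$$
(\mathbf I-\mathbf L\mathbf C_t)\mathbf P(\mathbf I-\mathbf L\mathbf C_t)^\top+\varrho\mathbf L\mathbf L^\top .
$$
Hence $\mathcal U_t$ is monotone. Also $\mathcal U_t(x\mathbf P)\preceq x\,\mathcal U_t(\mathbf P)$ for $x\ge1$, and the reverse inequality holds for $0<x\le1$.

Since $\|\mathbf J_t-\mathbf I\|\le C\varepsilon$, the matrix $\mathbf J_t\mathcal U_t(\bar{\mathbf P}_t)\mathbf J_t^\top$ is within some $C_1\varepsilon$ of $\bar{\mathbf P}_{t+1}-\mathbf I$. Put $\delta=2C_1\varepsilon<1$, and suppose that $(1-\delta)\bar{\mathbf P}_t\preceq\mathbf P_t\preceq(1+\delta)\bar{\mathbf P}_t$. Then
$$
\begin{aligned}
\mathbf P_{t+1}&\preceq(1+\delta)(\bar{\mathbf P}_{t+1}-\mathbf I+C_1\varepsilon\mathbf I)+\mathbf I\preceq(1+\delta)\bar{\mathbf P}_{t+1},\\
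\mathbf P_{t+1}&\succeq(1-\delta)(\bar{\mathbf P}_{t+1}-\mathbf I-C_1\varepsilon\mathbf I)+\mathbf I\succeq(1-\delta)\bar{\mathbf P}_{t+1}.
\end{aligned}
$$
By induction, $\|\mathbf P_t-\bar{\mathbf P}_t\|\le C\varepsilon$ for all $t$. The gain is a Lipschitz function of $\mathbf P$ on bounded subsets of $\{\mathbf P\succeq\mathbf I\}$, which proves the lemma. ∎

*Proof of Lemma IV.1.* Let $E_n$ be the inner sum of (6) at the $n$th measurement. Its terms with $d<\tau_n$ sum to $D_{\tau_n}$, and the others sum to $\xi^{\tau_n}q_{n-1}E_{n-1}$. This proves (8).

At $\Omega=0$, the sequence $q_nE_n$ solves the same contractive linear recursion as $\mathsf p_n$ in (13), so the two coincide. The coefficients in (6) are nonnegative. Hence $|q_nE_n(\Omega)|\le\mathsf p_n\le\varrho$. Averaging (8) gives the last claim. ∎

## Appendix B. Reduction to a Scalar Recursion and Proof of Proposition IV.3

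We use a periodic version of the Poisson-equation method of stochastic approximation [12]. Let $\mathcal F_t$ be generated by the noises up to time $t$.

*Step 1 (a priori bounds).* Put $e_t=(\theta_t-\hat\theta_t)/\varepsilon$ and $e^-_t=(\theta_t-\hat\theta^-_t)/\varepsilon$, so that $\eta_t=e_t^-+v_t$. Since $g$ and the weights are bounded,
$$
e^-_t=e_{t-1}+w_t+O(1),\qquad e_t=(\mathbf I-\mathbf K_t)e^-_t-\mathbf K_tv_t .
$$
By Lemma III.1, for small $\varepsilon$ the norm of a product of $T$ consecutive matrices $\mathbf I-\mathbf K_t$ is at most a constant below one. So there is $\kappa\in(0,1)$ such that, for any $c_0\ge\|e_0\|$ and all $t\ge1$,
$$
\|e_{t-1}\|+\|e^-_t\|+\|e_t\|+\|\eta_t\|\le C\zeta_t,\qquad
\zeta_t=\kappa^tc_0+\sum_{r=1}^t\kappa^{t-r}(1+\|w_r\|+\|v_r\|). \tag{14}
$$

Let $\Sigma_t=\sum_{r\le t}\zeta_r^2$. By the Cauchy–Schwarz inequality,
$$
\Sigma_t\le Cc_0^2+C\sum_{r\le t}(1+\|w_r\|+\|v_r\|)^2 .
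$$
The strong law gives $\limsup\Sigma_t/t\le C$ almost surely. Together with the Borel–Cantelli lemma, this shows that
$$
Z=\sup_{t\ge1}\max\Bigl\{\frac{\Sigma_t}t,\ \frac{\zeta_t}{1+\log t}\Bigr\}\ge1
$$
is almost surely finite. For fixed $c_0$, the variable $Z$ does not depend on $\varepsilon$.

Call a sequence $R_t$ *negligible* if, almost surely,
$$
|R_t|\le CZ(1+\log t+\varepsilon t)\ \text{ for all }t,\qquad
\limsup_{t\to\infty}|R_t|/t\le C\varepsilon . \tag{15}
$$
The sequences $\zeta_t$, $\varepsilon\Sigma_t$ and $\sum_{r\le t}(1+\varepsilon\Sigma_r)/r$ are negligible.

*Step 2 (slow variation of the weights).* Fix a node $i$ and drop its index. By (5), $\hat{\boldsymbol a}_t$ minimizes $\frac12\boldsymbol b^\top(\mathbf G_t+\mu\mathbf I)\boldsymbol b-\boldsymbol\beta_t^\top\boldsymbol b$ over the box, where
$$
\boldsymbol\beta_t=\frac{2m}t\sum_{r\le t}s_r\boldsymbol u_ry_r-\frac{\lambda_0}{\sqrt t}\mathbf 1,\qquad
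y_r=\boldsymbol u_r^\top\hat{\boldsymbol a}_{r-1}+\eta_r . \tag{16}
$$
For $t\ge2$, we have $\|\mathbf G_t-\mathbf G_{t-1}\|\le C/t$ and $\|\boldsymbol\beta_t-\boldsymbol\beta_{t-1}\|\le C(\zeta_t+Z)/t$. Strong convexity then gives $\|\hat{\boldsymbol a}_t-\hat{\boldsymbol a}_{t-1}\|\le C(\zeta_t+Z)/t$. Since $\sum_{r\le t}\zeta_r\le Zt$, summation by parts yields
$$
\sum_{r\le t}\|\hat{\boldsymbol a}_r-\hat{\boldsymbol a}_{r-1}\|\le CZ(1+\log t). \tag{17}
$$

*Step 3 (oscillatory sums).* By (4) and (14),
$$
\chi^{j\ell}_{t+1}=e^{\imath\ell\Omega_{ij}}\chi^{j\ell}_t+O(\varepsilon\zeta_t). \tag{18}
$$
Let $\phi_r$ be a fixed $T$-periodic sequence, and let $|b_r|\le1+\bar a$. We claim that
$$
\sum_{r\le t}\phi_r\chi^{j\ell}_ru_{j',r}b_r
=\frac\imath2\,\bar g_\ell\langle\phi\rangle\mathbf 1_{\{j=j'\}}\sum_{r\le t}b_r
+O\Bigl(1+\varepsilon\Sigma_t+\sum_{r<t}|b_{r+1}-b_r|\Bigr). \tag{19}
$$
To prove this, expand
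$$
u_{j',r}=\frac1{2\imath}\sum_{\ell'}\Bigl(g_{\ell'}\chi_r^{j'\ell'}-\bar g_{\ell'}\overline{\chi_r^{j'\ell'}}\Bigr).
$$
Each resulting term is a constant multiple of $\phi_r\Xi_rb_r$, where $|\Xi_r|=1$ and
$$
\Xi_{r+1}=e^{\imath\nu}\Xi_r+O(\varepsilon\zeta_r),\qquad \nu=\ell\Omega_{ij}\pm\ell'\Omega_{ij'} .
$$
If $e^{\imath\nu T}\ne1$, the equation $\phi_r=\Phi_r-e^{\imath\nu}\Phi_{r+1}$ has a periodic solution. Then
$$
\phi_r\Xi_r=\Phi_r\Xi_r-\Phi_{r+1}\Xi_{r+1}+O(\varepsilon\zeta_r),
$$
and summation by parts places the term in the error of (19).

By (A3), the only remaining term has $(j',\ell')=(j,\ell)$ and $\Xi_r\equiv1$. For it, the same argument applies to $\phi-\langle\phi\rangle$ with $\nu=0$, and the mean $\langle\phi\rangle$ gives the main term. This proves (19).

Now take $\phi=s$, multiply (19) by $2mg_\ell$, sum over $\ell$ and take imaginary parts. The choices $b_r=1$ and $b_r=\hat a_{j',r-1}$, together with (17), give
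$$
\|\mathbf G_t-\mathbf I\|\le C\,\frac{1+\varepsilon\Sigma_t}t,\qquad
2m\sum_{r\le t}s_ru_{j,r}\,\boldsymbol u_r^\top\hat{\boldsymbol a}_{r-1}=\sum_{r\le t}\hat a_{j,r-1}+\text{negligible}. \tag{20}
$$

*Step 4 (innovations).* In this step, $e_t$, $e_t^-$, $\eta_t$, $w_t$ and $v_t$ denote the components of node $i$. Put $\delta_t=\boldsymbol u_t^\top(\boldsymbol a-\hat{\boldsymbol a}_{t-1})$. The Lipschitz continuity of $g$ and Lemma III.1 give
$$
e^-_t=e_{t-1}+\delta_t+w_t+O(\varepsilon\zeta_t),\qquad
e_t=(1-k_t)e^-_t-k_tv_t+O(\varepsilon\zeta_t). \tag{21}
$$
Fix $(j,\ell)$, write $\chi_t=\chi_t^{j\ell}$ and $\xi=e^{\imath\ell\Omega_{ij}}$, and define
$$
\psi_t=\psi_t^{j\ell}=\sum_{d\ge0}s_{t+d}\,\xi^d\prod_{l=0}^{d-1}(1-k_{t+l}).
$$
This sequence is periodic and satisfies $\psi_t=s_t+(1-k_t)\xi\psi_{t+1}$. In particular, it is not identically zero. Shifting the time index in (6) shows that $m\langle\psi\rangle=H_i(\ell\Omega_{ij})$.

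Let $B_t=\psi_{t+1}\chi_{t+1}e_t$. From (18) and (21),
$$
\begin{aligned}
B_t&=(\psi_t-s_t)\chi_te^-_t-k_t\xi\psi_{t+1}\chi_tv_t+O(\varepsilon\zeta_t^2),\\
\psi_t\chi_te^-_t&=B_{t-1}+\psi_t\chi_t(\delta_t+w_t)+O(\varepsilon\zeta_t).
\end{aligned}
$$
Combining the two lines gives
$$
s_t\chi_t\eta_t=B_{t-1}-B_t+\psi_t\chi_t\delta_t+\chi_t\bigl[\psi_tw_t+(s_t-k_t\xi\psi_{t+1})v_t\bigr]+O(\varepsilon\zeta_t^2).
$$
The term with the square bracket is a martingale difference, because $\chi_t$ is $\mathcal F_{t-1}$-measurable. Let $W^{j\ell}_t$ be $2m$ times its partial sum. Summing over time and applying (19) with $\phi=\psi$ and $b_r=a_{j'}-\hat a_{j',r-1}$, we obtain
$$
2m\sum_{r\le t}s_r\chi^{j\ell}_r\eta_r
=\imath\,\bar g_\ell H_i(\ell\Omega_{ij})\sum_{r\le t}(a_j-\hat a_{j,r-1})+W_t^{j\ell}+\text{negligible}. \tag{22}
$$

The increments of $W^{j\ell}$ have bounded variances, so $W_t^{j\ell}/t\to0$ almost surely. The three assertions of Proposition IV.3 now follow from (14), (20) and (22). ∎

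*Step 5 (scalar recursion).* Fix $j$, and write $h=h_{ij}$, $a=a_{ij}$ and $\beta_t=\beta_{j,t}$, with $\beta_0=0$. Let $\operatorname{clip}$ be the projection onto $[0,\bar a]$, and define
$$
\Pi(x)=\operatorname{clip}\Bigl(\frac x{1+\mu}\Bigr),\qquad
f(x)=(1-h)\Pi(x)+ha,\qquad
W_t=\operatorname{Im}\sum_\ell g_\ell W_t^{j\ell}.
$$
Compare the quadratic program of Step 2 with the one in which $\mathbf G_t$ is replaced by $\mathbf I$. By strong convexity and (20),
$$
|\hat a_{j,t}-\Pi(\beta_t)|\le C(1+\varepsilon\Sigma_t)/t . \tag{23}
$$
Multiply (22) by $g_\ell$, sum over $\ell$ and take imaginary parts. With (16), (20) and (23), this gives
$$
t\beta_t=\sum_{r=1}^tf(\beta_{r-1})+W_t-\lambda_0\sqrt t+R_t,
$$
where $R_t$ is negligible. The bounded sequence $x_t=t^{-1}\sum_{r\le t}f(\beta_{r-1})$ therefore satisfies $\beta_t=x_t+\Delta_t$ and
$$
x_{t+1}=x_t+\frac{f(x_t+\Delta_t)-x_t}{t+1},\qquad
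\Delta_t=\frac{W_t-\lambda_0\sqrt t+R_t}t . \tag{24}
$$

## Appendix C. Proofs of Theorem IV.2 and Corollary IV.4

*Step 1 (the limit is near an equilibrium).* The function $F(x)=f(x)-x$ is continuous and piecewise affine. Its successive slopes are $-1$, $\alpha$ and $-1$, where
$$
\alpha=-\frac{h+\mu}{1+\mu}\ne0 .
$$
Its zero set is thus finite and nonempty, and $\operatorname{dist}(x,F^{-1}(0))\le C|F(x)|$. By (15) and (24), almost surely
$$
(t+1)(x_{t+1}-x_t)=F(x_t)+o_t,\qquad\limsup_t|o_t|\le C_2\varepsilon .
$$

Suppose that a limit point $x$ of $(x_t)$ has $F(x)>C_2\varepsilon$. On a small interval around $x$, every late step is then an increase of at least $c/t$. The sequence must leave this interval upward. Since its steps tend to zero, it cannot come close to $x$ again, which is a contradiction. The case $F(x)<-C_2\varepsilon$ is symmetric.

The set of limit points is connected. Hence, for small $\varepsilon$, it lies within $C\varepsilon$ of a single, possibly random, zero $x^*$ of $F$. By (23), the estimate settles at $b=\Pi(x^*)$, and
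$$
b=\operatorname{clip}\Bigl(b+\frac{ha-(h+\mu)b}{1+\mu}\Bigr). \tag{25}
$$

Put $a^\circ=ha/(h+\mu)$. If $h+\mu>0$, the only solution of (25) is $\operatorname{clip}(a^\circ)$. This proves parts (i) and (ii).

From now on $h+\mu<0$, so $\alpha>0$ and $b\in\{0,\bar a,a^\circ\}$. If $a^\circ\ge\bar a$, nothing remains to be proved. The other cases are

- Case A: $0<a^\circ<\bar a$;
- Case B: $a=a^\circ=0$.

In both cases, $x^\circ=(1+\mu)a^\circ$ is the only zero of $F$ with $\Pi(x^\circ)=a^\circ$. Let $\mathcal B$ be the event $\{x^*=x^\circ\}$. We must show that $\mathbb P(\mathcal B)\to0$ as $\varepsilon\to0$.

The idea that noise prevents convergence to a repelling point is classical [13]. Because $R_t/t$ need not vanish, we give a direct argument.

*Step 2 (a necessary condition for staying).* Put $X_t=x_t-x^\circ$. Choose $d_0>0$ such that
$$
f(x)-x^\circ=(1+\alpha)(x-x^\circ)
$$
holds for $|x-x^\circ|\le2d_0$ in Case A, and for $0\le x\le2d_0$ in Case B. In Case B we also have $f\ge0$. Hence $X_t\ge0$, and $f(x)\ge(1+\alpha)x$ for all $x\le2d_0$.

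Define
$$
\mathcal G_n=\Bigl\{\sup_{t\ge n}|\Delta_t|\le\frac{\alpha d_0}{4(1+\alpha)}\Bigr\}.
$$
Doob's inequality on dyadic blocks gives $\mathbb P(\sup_{t\ge n}|W_t|/t>x)\le C/(nx^2)$. Since $c_0$ is fixed, (15) then implies
$$
\lim_{n\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\mathcal G_n^c)=0 . \tag{26}
$$

Take $n$ so large that all steps of (24) from time $n$ on are shorter than $d_0/2$. On $\mathcal G_n$, the sequence $X_t$ moves away from zero whenever $t\ge n$ and $d_0/2\le|X_t|\le d_0$. So once $|X_t|\ge d_0/2$ at some $t\ge n$, this remains true forever.

For small $\varepsilon$, it follows that on $\mathcal B\cap\mathcal G_n$ we have $|X_t|<d_0/2$ for all $t\ge n$. On this event,
$$
X_{t+1}\ge\Bigl(1+\frac\alpha{t+1}\Bigr)X_t+\frac{1+\alpha}{t+1}\Delta_t,\qquad t\ge n, \tag{27}
$$
with equality in Case A.

For $t\ge n$, put
$$
\Theta_t=\prod_{r=n+1}^t\Bigl(1+\frac\alpha r\Bigr),\qquad\gamma_{n,t}=\frac1{t\,\Theta_t}.
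$$
For $t<n$, put $\gamma_{n,t}=1/n$. For $t\ge n$ we have
$$
c(t/n)^\alpha\le\Theta_t\le C(t/n)^\alpha,\qquad
\gamma_{n,t}-\gamma_{n,t+1}=\frac{1+\alpha}{t(t+1)\Theta_{t+1}} .
$$
Divide (27) by $\Theta_{t+1}$ and sum over $t\ge n$. Since $X_t/\Theta_t\to0$,
$$
X_n+V_n-l_n+R'_n\le0\quad\text{on }\mathcal B\cap\mathcal G_n, \tag{28}
$$
with equality in Case A. The last three terms come from the three parts of $t\Delta_t$:
$$
V_n=\sum_{r\ge1}\gamma_{n,r}(W_r-W_{r-1}),\qquad
0\le l_n\le\frac C{\sqrt n},\qquad
|R'_n|\le CZ\Bigl(\frac{1+\log n}n+\varepsilon\Bigr).
$$
The number $l_n$ is deterministic.

*Step 3 (Gaussian limit).* Write $W_r-W_{r-1}=U_rw_{i,r}+U'_rv_{i,r}$. The coefficients are uniformly bounded and predictable, and
$$
U_r=2m\operatorname{Im}\sum_\ell g_\ell\psi_r^{j\ell}\chi_r^{j\ell}.
$$
By (4) and (14), $\hat\theta_r\to\theta_0+r\omega$ almost surely for each fixed $r$ as $\varepsilon\to0$. So $U_r$ and $U'_r$ have deterministic limits.

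Let $V_n^+$ be the part of $V_n$ with $r>n$. Since $\sum_r\gamma_{n,r}^2<\infty$, orthogonality of martingale increments and dominated convergence give
$$
V_n\to\bar V_n,\qquad V_n^+\to\bar V_n^+\qquad\text{in }L^2 .
$$
The limits are centered and jointly Gaussian, and $\bar V_n^+$ is independent of $\mathcal F_n$.

Let $U_r^0$ be the limit of $U_r$. Expanding its square and using (A3) gives
$$
\sum_{r=n+1}^{2n}(U_r^0)^2=2m^2n\sum_\ell|g_\ell|^2\bigl\langle|\psi^{j\ell}|^2\bigr\rangle+O(1).
$$
The coefficient of $n$ is positive, $\sigma_w>0$, and $\gamma_{n,r}\ge c/n$ for $r\le2n$. Thus, for large $n$,
$$
\operatorname{Var}\bar V_n\ge\operatorname{Var}\bar V_n^+\ge c/n . \tag{29}
$$
Moreover, $\gamma_{n',r}\le1/n'$ and $\sum_r\gamma_{n,r}\le C$. Therefore
$$
|\operatorname{Cov}(\bar V_n,\bar V_{n'})|\le C/n',\qquad n\le n' . \tag{30}
$$

*Step 4 (Case A).* Fix $\bar Z>0$. The variable $X_n+V_n-V_n^+-l_n$ is $\mathcal F_n$-measurable. By (29), the density of $\bar V_n^+$ is at most $C\sqrt n$. The equality in (28) therefore implies
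$$
\limsup_{\varepsilon\to0}\mathbb P\bigl(\mathcal B\cap\mathcal G_n\cap\{Z\le\bar Z\}\bigr)\le C\bar Z\,\frac{1+\log n}{\sqrt n}.
$$
Let $n\to\infty$, using (26), and then let $\bar Z\to\infty$. This gives $\mathbb P(\mathcal B)\to0$.

*Step 5 (Case B).* Fix $\bar Z$ and an integer $J$. On $\mathcal B\cap\mathcal G_n$, inequality (28) holds at each of the times $n,n^2,\dots,n^J$, and $X_t\ge0$ at all times. By (29), there is a constant $C_3$, independent of $\bar Z$ and $J$, such that for all large $n$
$$
\limsup_{\varepsilon\to0}\mathbb P\bigl(\mathcal B\cap\mathcal G_n\cap\{Z\le\bar Z\}\bigr)
\le\mathbb P\Bigl(\bar V_{n^l}\le C_3\sqrt{\operatorname{Var}\bar V_{n^l}}\ \text{ for }l=1,\dots,J\Bigr).
$$
By (29) and (30), the correlations between these $J$ Gaussian variables tend to zero as $n\to\infty$. The right-hand side thus tends to $\mathbb P(\mathcal N(0,1)\le C_3)^J$. Use (26), and then let $J\to\infty$ and $\bar Z\to\infty$. Again $\mathbb P(\mathcal B)\to0$, which completes part (iii). ∎

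*Proof of Corollary IV.4.* The coefficients in (6) decay geometrically, so $h_i$ is real analytic. Also $h_i(0)\ge1$. Hence $h_i$ has finitely many zeros modulo $2\pi$.

If the schedule is safe, then for almost every $\omega$ condition (A3) holds and all $h_{ij}$ are positive. For small $\mu$, the limits in Theorem IV.2(i) exceed $\vartheta$ on the edges and vanish elsewhere. Part (i) follows for small $\varepsilon$.

If the schedule is unsafe, some $h_i$ is negative on an interval. Choose any $j\ne i$. The set of $\omega$ with $h_i(\Omega_{ij})<0$ is open and nonempty, and it meets the open dense set on which (A3) holds. Part (ii) follows from Theorem IV.2(iii). ∎

## Appendix D. Proof of Theorem IV.5

Put $q=1-k$. By (8), $H=D_m/(1-q\xi^m)$, and $D_m=e^{\imath(m-1)\Omega/2}S_m$. Hence
$$
|1-q\xi^m|^2\,h=S_m\Bigl[\cos\frac{(m-1)\Omega}2-q\cos\frac{(m+1)\Omega}2\Bigr].
$$
Expanding the cosines gives (10). Since $h$ is even and $2\pi$-periodic, it suffices to consider $\Omega\in[0,\pi]$.

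If $0<m\Omega\le\pi$, then $S_m>0$, the first term in the bracket of (10) is nonnegative, and the second is positive. Together with $h(0)>0$, this proves (ii) and the case $m=1$.

For $m=2$, the numerator of (10) equals
$$
2\cos^2(\Omega/2)\,\bigl[2-k-2(1-k)\cos\Omega\bigr]\ge0 .
$$

Now let $1\le l<m/2$ and $\Omega=(2\pi l-2x)/m$, with $x>0$ small. The numerator of (10), multiplied by $\sin(\Omega/2)>0$, equals
$$
-kx\cos(\pi l/m)+O(x^2)<0 .
$$
This completes (i).

For $k=1$, we have $h=S_m\cos((m-1)\Omega/2)$. Its zeros in $(0,\pi)$ are $(2l-1)\pi/(m-1)$ and $2l\pi/m$ for $1\le l<m/2$. They are simple and they interlace, and $h(0)>0$. This gives the intervals in (iii). Their total length is
$$
\pi\sum_{1\le l<m/2}\frac{m-2l}{m(m-1)}\longrightarrow\frac\pi4 .\qquad∎
$$

## Appendix E. Proofs of Theorems V.1–V.3

*Proof of Theorem V.1.* We adapt the Poisson-summation argument for positive definite functions of bounded support, which goes back to Siegel [14]; see also Boas and Kac [15]. A Fejér weight is inserted to exploit the upper bound on the coefficients.

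Fix a node with longest gap $M$, and let $c_d\le1$ be the fraction of its gaps that exceed $d$. Then
$$
H^0(\Omega)=\sum_{d=0}^{M-1}c_d\,\xi^d,\qquad H^0(0)=m .
$$
Safety and Lemma IV.1 give $\operatorname{Re}H^0\ge-\varrho$.

For an integer $L\ge1$, put $T'=M+L-1$ and
$$
\nu_l=\frac{2\pi l}{T'},\qquad
\varpi_l=\frac1{LT'}\Bigl|\sum_{r=0}^{L-1}e^{\imath r\nu_l}\Bigr|^2,\qquad 0\le l<T' .
$$
By orthogonality, $L\sum_l\varpi_l\cos(d\nu_l)$ counts the pairs $0\le r,r'<L$ with $r-r'\equiv d\pmod{T'}$. For $0\le d<M$, this count is $(L-d)_+$. In particular $\sum_l\varpi_l=1$. Also $\varpi_l\ge0$ and $\varpi_0=L/T'$. Consequently
$$
\frac{L+1}2\ \ge\ \sum_{d=0}^{M-1}c_d\Bigl(1-\frac dL\Bigr)_+
=\sum_l\varpi_l\operatorname{Re}H^0(\nu_l)\ \ge\ \frac{Lm}{T'}-\varrho .
$$
Rearranging,
$$
M+L-1\ge\frac{2mL}{L+1+2\varrho}\ge2m-\frac{2m(1+2\varrho)}L .
$$
The choice $L=\lceil\sqrt{2m(1+2\varrho)}\,\rceil$ gives (11). ∎

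*Proof of Theorem V.2.*

*Step 1 (gaps).* Put $M=2m-1$. Consider the group $b+l$, $1\le l\le m$, in block $b$. It is measured at positions $l$ and $2m+1-l$, so its gap inside the block is $2m+1-2l$. Its next gap is $2l-2$ if $l\ge2$, and $m$ if $l=1$.

Over one period, each group takes every value of $l$ once. Its $2m$ gaps are therefore $1,\dots,M$, once each, and one extra gap $m$. Their mean is $m$. Apart from the extra gap, an odd gap $\tau<M$ is followed by $M-\tau$, and an even gap $\tau$ is followed by $M+2-\tau$.

Let $Y_n=q_nE_n$. By (1) and (8), with the sum taken over one period,
$$
2m\,h=m+\frac{S_M^2+S_M}2+\operatorname{Re}\sum_n\xi^{\tau_{n+1}}Y_n . \tag{31}
$$
Since $S_M^2+S_M\ge-1/4$ and $|Y_n|\le\varrho$, this gives (12) with the first entry of the minimum.

*Step 2 (the contribution of the Kalman gain).* By (13),
$$
q_n\le\frac{\varrho}{\tau_n},\qquad
0\le\varrho-q_n\tau_n=q_n(\mathsf p_{n-1}+\varrho)\le\frac{2\varrho^2}{\tau_n}.
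$$
Since $Y_n=q_nD_{\tau_n}+q_n\xi^{\tau_n}Y_{n-1}$, it follows that
$$
\Bigl|Y_n-\frac{\varrho D_{\tau_n}}{\tau_n}\Bigr|\le\frac{3\varrho^2}{\tau_n}.
$$
Over a period, these errors sum to at most $6\varrho^2\Lambda$.

Next, Step 1 gives
$$
\Bigl|\sum_n\frac{\xi^{\tau_{n+1}}D_{\tau_n}}{\tau_n}-\sum_{\tau=1}^M\frac{\xi^{M-\tau}D_\tau}\tau\Bigr|\le2\Lambda+3 .
$$
Indeed, an even gap contributes at most $|(\xi^2-1)D_\tau|/\tau\le4/\tau$. The gap $M$ contributes at most $2$, and the extra gap at most $1$.

For $0<\Omega<\pi$, we have $\xi^{M-\tau}D_\tau=\xi^M\sum_{d=1}^\tau\xi^{-d}$. Replacing $\xi^M$ by $1$ changes this by at most $2|S_M|$. Moreover,
$$
\operatorname{Re}\sum_{d=1}^\tau\xi^{-d}=\frac12\cot\frac\Omega2\,\sin\tau\Omega-\frac{1-\cos\tau\Omega}2 .
$$
Inequality (2) now gives
$$
\operatorname{Re}\sum_{\tau=1}^M\frac{\xi^{M-\tau}D_\tau}\tau\ge-\Lambda-2\Lambda|S_M| .
$$

*Step 3 (conclusion).* Substitute these bounds into (31), minimize over $|S_M|$ and use $\Lambda\ge1$:
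$$
\begin{aligned}
2m\,h&\ge m+\frac{S_M^2}2-\Bigl(\frac12+2\varrho\Lambda\Bigr)|S_M|-\varrho(3\Lambda+3)-6\varrho^2\Lambda\\
&\ge m-\frac18-7\varrho\Lambda-8\varrho^2\Lambda^2 .
\end{aligned}
$$
By continuity, evenness and periodicity, this holds for all $\Omega$. It gives (12) with the second entry of the minimum. The last assertion follows because $\Lambda\le1+\log2m$. ∎

*Proof of Theorem V.3.* The lower bound is Theorem V.1. For the constructions, put
$$
r_0=\lceil\sqrt{2m}-\varrho\rceil-2\ge0,\qquad M=2m-1-r_0,
$$
with $\varrho=0$ in the case of (G1). Then $M\le2m-\sqrt{2m}+1+\varrho$. Also $r_0+\varrho+1<\sqrt{2m}$, which implies
$$
(r_0+\varrho)^2<M-r_0 . \tag{32}
$$

Let the gaps of each node run through a de Bruijn cycle of order $J$ on the alphabet $\{r_0+1,\dots,M\}$. This is a periodic sequence that contains each word of length $J$ exactly once per period. Its mean is $m$.

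The recursions (8) and (13) are uniform contractions. Hence $E_n$, viewed as a function of $(\tau_n,\tau_{n-1},\dots)$, is determined by the latest $J$ gaps up to an error that tends to zero as $J\to\infty$. The error is uniform in $\Omega$ and in the gap sequence. It follows that $H$ converges uniformly to $H^\infty=\mathbb E E_n$, where the expectation is over independent gaps uniform on the alphabet. By continuity and compactness, it suffices to prove that $\operatorname{Re}H^\infty>0$ everywhere.

Let $H^0=\mathbb ED_\tau$ and $\varphi=\mathbb E\xi^\tau=1-(1-\xi)H^0$. Since $\tau_n$ is independent of $q_{n-1}E_{n-1}$, equation (8) gives
$$
H^\infty=H^0+\varphi\,\mathbb E[q_{n-1}E_{n-1}] . \tag{33}
$$
By (1) and $|\sin(x-y)|\le|\sin x|+|\sin y|$,
$$
\operatorname{Re}H^0=\frac12+\frac{S_M^2-S_{r_0}^2}{2(M-r_0)},\qquad
|\varphi|=\frac{|S_{M-r_0}|}{M-r_0}\le\frac{|S_M|+r_0}{M-r_0}.
$$
Completing the square in $|S_M|$ and using (32), we obtain
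$$
\operatorname{Re}H^0-\varrho|\varphi|\ge\frac12-\frac{(r_0+\varrho)^2}{2(M-r_0)}>0 . \tag{34}
$$

Under (G2), the proof of Lemma IV.1 gives $|q_{n-1}E_{n-1}|\le\varrho$ for every bounded gap sequence. So (33) and (34) imply $\operatorname{Re}H^\infty>0$.

Under (G1), equation (33) reads $H^\infty=H^0+(1-k)\varphi H^\infty$. Equivalently,
$$
\frac1{H^\infty}=\frac k{H^0}+(1-k)(1-\xi).
$$
The first term has positive real part by (34), and the second has nonnegative real part. Hence $\operatorname{Re}H^\infty>0$ in this case too. ∎

## References

[1] C. Peng, Q. Zhu, X. Shen and Y. Zhu, "Joint state and topology estimation of nonlinear networks via Koopman lifting," arXiv:2606.17797, 2026. Also circulated as "Online joint state and topology estimation for nonlinear networks with closed-loop error guarantees."

[2] I. D. Landau, "Unbiased recursive identification using model reference adaptive techniques," *IEEE Trans. Autom. Control*, vol. 21, 1976.

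[3] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[4] B. D. Riedle and P. V. Kokotović, "A stability-instability boundary for disturbance-free slow adaptation with unmodeled dynamics," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[5] B. Vau and H. Bourlès, "Some remarks on the bias distribution analysis of discrete-time identification algorithms based on pseudo-linear regressions," arXiv:1806.06895, 2018.

[6] R. Sanchis and P. Albertos, "Recursive identification under scarce measurements: convergence analysis," *Automatica*, vol. 38, no. 3, pp. 535–544, 2002.

[7] J. Kon, N. Strijbosch, S. Koekebakker and T. Oomen, "Intermittent sampling in repetitive control: exploiting time-varying measurements," arXiv:2111.13008, 2021.

[8] D. J. Antunes and J. P. Hespanha, "Optimal sampling schedules for $h_2$ and $h_\infty$ state-feedback control," arXiv:2310.17031, 2023.

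[9] H. S. Shapiro and R. A. Silverman, "Alias-free sampling of random noise," *J. Soc. Indust. Appl. Math.*, vol. 8, 1960.

[10] S. Y. Park and A. Sahai, "Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling," arXiv:1308.6107, 2013.

[11] D. Jackson, "Über eine trigonometrische Summe," *Rend. Circ. Mat. Palermo*, vol. 32, 1911.

[12] A. Benveniste, M. Métivier and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

[13] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, vol. 18, 1990.

[14] C. L. Siegel, "Über Gitterpunkte in convexen Körpern und ein damit zusammenhängendes Extremalproblem," *Acta Math.*, vol. 65, 1935.

[15] R. P. Boas and M. Kac, "Inequalities for Fourier transforms of positive functions," *Duke Math. J.*, vol. 12, 1945.
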